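# ON THE SHARP OSCILLATION BOUND FOR SOLVING EQUATIONS WITH A UNIFORMLY INVERTIBLE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equations whose Gateaux derivative has inverses of norm at most $\beta$ and oscillation at most $\varepsilon$, with no modulus of continuity given. Put $\gamma=\beta\varepsilon$. The convergence theorem of Argyros and Ren requires $\gamma<1$. We show that a nested chord method converges linearly in every Banach space when $\gamma<2$, provided the hypotheses hold on a large enough ball. The constant $2$ is sharp. For $\gamma\le2$, in an infinite-dimensional Hilbert space, every method has worst-case relative error at least $(\gamma/2)^n$ after $n$ evaluations, even if it is randomized and receives all derivatives. For $\gamma<2$ and operators satisfying the hypotheses on a whole Hilbert space, we give a method with relative error at most $5(\gamma/2)^{cn}$, where $c>0$ is absolute.

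*2020 Mathematics Subject Classification.* 65J15, 47J25, 65Y20, 49M15.

*Key words and phrases.* Newton-like method, semilocal convergence, Gateaux derivative, bounded oscillation, lower complexity bound.

## 1. Introduction

This paper deals with the cost of computing a solution $x^*$ of

$$F(x)+G(x)=0. \tag{1.1}$$

Here $X$ and $Y$ are real Banach spaces, $D\subseteq X$ is open, and $F:D\to Y$ is Gateaux differentiable. The operator $G:D\to Y$ need not be differentiable.

Argyros and Ren [3, Theorem 3.3] studied the Newton-like method

$$x_{n+1}=x_n-F'(z_n)^{-1}\bigl(F(x_n)+G(x_n)\bigr) \tag{1.2}$$

with arbitrary nodes $z_n$ and without a Lipschitz condition on $F'$. Their analysis rests on three bounds, valid for $x,y$ in a ball about $x_0$:

$$F'(x)^{-1}\in L(Y,X),\qquad \|F'(x)^{-1}\|\le\beta, \tag{1.3}$$

$$\|F'(x)-F'(y)\|\le\varepsilon, \tag{1.4}$$

$$\|G(x)-G(y)\|\le\varepsilon_2\|x-y\|. \tag{1.5}$$

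In their theorem (1.3) comes from the Banach lemma, and in their Example 3.4 it is checked directly on the whole space. We take $\varepsilon>0$ and write

$$\gamma=\beta\varepsilon,\qquad \lambda=\beta\varepsilon_2,\qquad \eta=\beta\|F(x_0)+G(x_0)\|.$$

Relative errors are measured against $\eta$. We ask for which $\gamma$ and $\lambda$ these bounds guarantee a rate of convergence for *some* method.

Earlier results:

1. If $\gamma+\lambda<1$, then (1.2) converges with ratio $\gamma+\lambda$ under the hemicontinuity and radius conditions of [3].
2. Let $G=0$ and let $D=X=Y$ be a Hilbert space. For $\gamma<\sqrt2$ the operator $F\circ F'(x_0)^{-1}$ is strongly monotone, so Zarantonello's iteration [18] applies. Alacaoglu, Kim and Wright [1] treat $L$-Lipschitz, $\rho$-cohypomonotone operators with $\rho L<1$. Lemma 2.1 below gives $L=1+\gamma$ and $\rho=\gamma^2/2-1$, so their condition covers $\gamma<1.65\ldots$.
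3. If $G=0$ and $F'$ is Lipschitz, damped Newton methods need no restriction on $\gamma$, but their cost bounds grow with the Lipschitz constant [13]. Related lower bounds are in [17]. For gradient maps, an upper bound without a modulus of continuity is in [16]. These results use more than (1.3) and (1.4).
4. Jang and Ryu [7] proved that derivatives do not help deterministic methods to compute fixed points of contractions. Written as an equation, their example satisfies (1.3) and (1.4) and forces the ratio $\gamma/(1+\gamma)$. This exceeds our ratio $\gamma/2$ when $\gamma<1$, but it is less than $1$ for every $\gamma$, so it reveals no threshold.

We show that, for operators satisfying (1.3)–(1.5) on the whole space, a rate depending only on $\gamma$ and $\lambda$ exists exactly when

$$\gamma<2\quad\text{and}\quad\lambda<1. \tag{1.6}$$

Section 2 proves sufficiency in every Banach space, in semilocal form, and gives a faster method in Hilbert spaces when $G=0$. Section 3 contains our main result, the lower bound $(\gamma/2)^n$ for $\gamma\le2$ in Hilbert spaces of large dimension. Section 4 combines these results to determine the number of evaluations needed in $\ell_2$, up to absolute constants, and ends with an example.

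Several tools are borrowed. Nesting contraction iterations along a homotopy is due, for monotone equations, to Gaponenko [6]. The Hilbert space method combines Halpern's iteration [10] with Popov's scheme [14], and allows relative errors in the spirit of [15]. The lower bound uses orthogonal Hessenberg matrices, which are familiar from eigenvalue and Krylov methods [2], [11]. It also uses John's slowly turning spirals [8] and the hiding of directions in [12], [4]. The new step is to switch on a chain of rotations one at a time, so that no derivative discloses the rest of the chain, while all Jacobians stay within distance $\gamma$ of one another.

## 2. Semilocal convergence analysis of a nested chord method

Let $U(x,r)$ be the open ball with center $x$ and radius $r\in(0,\infty]$. Throughout this section, (1.3)–(1.5) hold on $U(x_0,r)\subseteq D$, and (1.6) holds. Condition (1.4) is needed only for $y=x_0$, and no continuity of $F'$ is assumed.

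Put $A=F'(x_0)$ and $R=r/\beta$. For $u\in U(0,R)\subseteq Y$ and $t\in[0,1]$, define

$$f(u)=F(x_0+A^{-1}u),\qquad g(u)=G(x_0+A^{-1}u),\qquad f_t(u)=u+t(f(u)-u).$$

With $x=x_0+A^{-1}u$, we have $f'(u)-I=(F'(x)-A)A^{-1}$ and $f'(u)^{-1}-I=(A-F'(x))F'(x)^{-1}$. Hence

$$\|f'(u)-I\|\le\gamma,\qquad \|f'(u)^{-1}-I\|\le\gamma. \tag{2.1}$$

We first pass from derivatives to increments.

**Lemma 2.1.** *For $u,v\in U(0,R/9)$, the increments $\Delta u=u-v$ and $\Delta f=f(u)-f(v)$ satisfy*

$$\|\Delta f-\Delta u\|\le\gamma\min\{\|\Delta u\|,\|\Delta f\|\}, \tag{2.2}$$

$$\|A^{-1}\Delta u\|\le\beta\|\Delta f\|. \tag{2.3}$$

*Proof.* We may assume $R<\infty$. By the mean value inequality, $f-I$ is $\gamma$-Lipschitz, so every $f_t$ is $3$-Lipschitz. We have

$$f_t'(u)=I+t(f'(u)-I)=\bigl[I+(1-t)(f'(u)^{-1}-I)\bigr]f'(u).$$

Use the first form for $t\le1/2$ and the second for $t\ge1/2$. By (2.1) and the Banach lemma, $f_t'(u)$ is invertible and $\|f_t'(u)^{-1}\|<M:=7/(2-\gamma)$.

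Following [5], let $v\in U(0,R)$ and $y\ne f_t(v)$, and put $\omega(u)=\|f_t(u)-y\|$. Suppose the closed ball of radius $2M\omega(v)$ about $v$ lies in $U(0,R)$. Ekeland's variational principle gives a point $\bar u$ such that $\|\bar u-v\|\le M\omega(v)$ and

$$\omega(u)\ge\omega(\bar u)-\|u-\bar u\|/M$$

on that ball. If $\omega(\bar u)>0$, then $h=f_t'(\bar u)^{-1}(y-f_t(\bar u))$ satisfies $\|h\|<M\omega(\bar u)$ and $\omega(\bar u+sh)=(1-s)\omega(\bar u)+o(s)$. This contradicts the last display. Thus $f_t(\bar u)=y$.

It follows that $f_t$ is open. If $f_t$ is also injective near a point $b$, the choice $y=f_t(u)$ gives

$$\|u-v\|\le M\|f_t(u)-f_t(v)\|\qquad\text{for }u,v\text{ near }b.$$

Then $f_s$ is injective near $b$ whenever $|s-t|\gamma M<1$. Starting from $f_0=I$, we find in finitely many steps that $f=f_1$ is a local homeomorphism with Lipschitz local inverses. Since $f(u+sf'(u)^{-1}h)=f(u)+sh+o(s)$, these inverses have Gateaux derivative $f'(u)^{-1}$ at $f(u)$. By (2.1) they are locally $3$-Lipschitz.

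We now use a theorem of John [9]. If $f$ is a local homeomorphism from a ball $U(0,R)$ of a Banach space into a Banach space, and

$$\liminf_{v\to u}\frac{\|f(v)-f(u)\|}{\|v-u\|}\ge c>0\quad\text{for all }u,$$

then $f$ has a continuous right inverse $\varphi$ on $U(f(0),cR)$ with $\varphi(f(0))=0$. In our case $c=1/3$.

The map $f$ sends $U(0,R/9)$ into $U(f(0),R/3)$. The set of $u\in U(0,R/9)$ with $\varphi(f(u))=u$ is nonempty and relatively closed. It is open by local injectivity, so it is the whole ball. Finally, the Gateaux derivatives of $\varphi-I$ and $A^{-1}\varphi$ have norms at most $\gamma$ and $\beta$, respectively. The mean value inequality on $U(f(0),R/3)$ gives the remaining half of (2.2), and (2.3). $\square$

The equation $f_{1/2}(u)=y$ can be solved by the chord method, because $\gamma/2<1$. We move from $t=1/2$ to $t=1$ in stages. Put

$$\mu(t)=\frac1\gamma-1+t,\qquad t_0=\frac12,\qquad t_{j+1}=\min\Bigl\{1,\;t_j+\frac{\mu(t_j)}5\Bigr\}.$$

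Note that $\mu(t_0)>0$. Let $J$ be the first index with $t_J=1$. Let $m$ and $K$ be the least positive integers with $(\gamma/2)^m\le1/4$ and $4^{1-K}\le1-\lambda$, and put $N=2^Jm$.

**Definition 2.2.** Let $S_0(v,y)$ be the result of $m$ chord steps

$$v\leftarrow v-(f_{1/2}(v)-y).$$

For $0\le j<J$, let $S_{j+1}(v,y)$ be the result of performing twice the update

$$v\leftarrow S_j\bigl(v,\;y-(t_{j+1}-t_j)(f(v)-v)\bigr).$$

The *nested chord method* (NCM) starts from $u_0=0$. It obtains $u_{n+1}$ by applying $S_J(\cdot,-g(u_n))$ to $u_n$ a total of $K$ times. Its iterates are $x_n=x_0+A^{-1}u_n$.

**Theorem 2.3.** *Assume (1.3)–(1.5) on $U(x_0,r)$, condition (1.6), and*

$$\frac{18KN\eta}{1-\lambda}<r. \tag{2.4}$$

*Then (NCM) is well defined and stays in*

$$V=\{x:\|A(x-x_0)\|<r/(9\beta)\}.$$

*It converges to a solution $x^*$ of (1.1), which is the only solution in $V$, and*

$$\|x_n-x^*\|\le\Bigl(\frac{1+\lambda}2\Bigr)^n\frac{\eta}{1-\lambda}. \tag{2.5}$$

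*Each iteration uses one value of $G$ and $KN$ new values of $F$, where $N\le160(2-\gamma)^{-5}$. The only derivative used is $F'(x_0)$.*

*Proof.* **The inner procedures.** We prove the following claim by induction on $j$. Let $\rho=\|f_{t_j}(v)-y\|$, and assume $\|v\|+2^jm\rho<R/9$. Then $S_j(v,y)$ is reached from $v$ by $2^jm$ chord steps, each of length at most $\rho$, and

$$\|f_{t_j}(S_j(v,y))-y\|\le\rho/4. \tag{2.6}$$

The increment $\Delta u$ of a chord step is minus the current residual, and the new residual is $\frac12(\Delta f-\Delta u)$. Each step therefore multiplies the norm of the residual by at most $\gamma/2$. This proves the claim for $j=0$.

For the induction step, write $q=\Delta f-\Delta u$. By (2.2),

$$\|f_t(u)-f_t(v)\|=\|\Delta f-(1-t)q\|\ge\mu(t)\|q\|. \tag{2.7}$$

Let $\rho=\|f_{t_{j+1}}(v)-y\|$, and put

$$y'=y-(t_{j+1}-t_j)(f(v)-v),\qquad u=S_j(v,y').$$

Then $\|f_{t_j}(v)-y'\|=\rho$, so (2.6) and (2.7) give $\mu(t_j)\|q\|\le5\rho/4$. Therefore

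$$\|f_{t_{j+1}}(u)-y\|=\|f_{t_j}(u)-y'+(t_{j+1}-t_j)q\|\le\frac\rho4+\frac\rho4.$$

Since $\|u\|\le\|v\|+2^jm\rho$, the same argument applies to the second update, which halves the residual again. The claim follows.

**Existence of $x^*$.** Put $\rho_n=\|f(u_n)+g(u_n)\|$. As long as the claim applies,

$$\|f(u_{n+1})+g(u_n)\|\le4^{-K}\rho_n.$$

By (1.5) and (2.3), $\|g(u_{n+1})-g(u_n)\|\le\lambda(1+4^{-K})\rho_n$. Thus

$$\rho_{n+1}\le(\lambda+2\cdot4^{-K})\rho_n\le\frac{1+\lambda}2\rho_n.$$

The steps from $u_n$ to $u_{n+1}$ have total length at most $KN\rho_n$. By (2.4),

$$KN\rho_0\sum_{n\ge0}\Bigl(\frac{1+\lambda}2\Bigr)^n<\frac R9.$$

Induction on $n$ now shows that the claim applies at every call. Hence $u_n$ converges to some $u^*\in U(0,R/9)$, and $x^*=x_0+A^{-1}u^*$ solves (1.1).

**Uniqueness of $x^*$.** For $x\in V$, (2.3) and (1.5) give

$$\|x-x^*\|\le\beta\|F(x)-F(x^*)\|\le\beta\|F(x)+G(x)\|+\lambda\|x-x^*\|.$$

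This proves both uniqueness and (2.5).

**The cost.** Each chord step needs one new value of $F$. We have $(6/5)^{J-1}<\mu(1)/\mu(1/2)=2/(2-\gamma)$ and $(6/5)^4>2$, so $2^J\le32(2-\gamma)^{-4}$. Also $m\le1+\ln4/\ln(2/\gamma)\le5/(2-\gamma)$. $\square$

In a Hilbert space the exponent $5$ can be reduced to $1$.

**Theorem 2.4.** *Let $Y$ be a Hilbert space and $G=0$. Assume (1.3) and (1.4) on all of $X$, with $\gamma<2$. From $F'(x_0)$ and at most $n\ge1$ values of $F$, one can compute a point $\hat x$ such that*

$$\|\hat x-x^*\|\le5(\gamma/2)^{n/7200}\,\eta.$$

*Proof.* Theorem 2.3 gives a unique zero $u^*$ of $f$. If $\gamma\le1/2$, take $n$ steps $u\leftarrow u-f(u)$ from $0$. By (2.2) and (2.3), the error in $X$ is at most $\gamma^n\eta\le(\gamma/2)^{n/2}\eta$. We now assume $\gamma>1/2$, and put

$$a=\sqrt{1-\gamma^2/4},\qquad P(u)=u+f(u).$$

For $p=\Delta f+\Delta u$ and $q=\Delta f-\Delta u$, (2.2) says that $2\|q\|\le\gamma\|p\pm q\|$ for both signs. Squaring, and using $4/\gamma^2-1\ge a^2$, we get

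$$a^2\|q\|^2+2|\langle p,q\rangle|\le\|p\|^2.$$

Since $\Delta f=(p+q)/2$ and $\Delta u=(p-q)/2$, it follows that

$$\langle\Delta f,p\rangle\ge\tfrac14\|p\|^2,\qquad \max\{\|\Delta u\|,\|\Delta f\|\}\le\|p\|/a. \tag{2.8}$$

**The inner iteration.** Given $y$, the map $\Psi(u)=u-\frac12(P(u)-y)$ is a $\gamma/2$-contraction. Its fixed point $\bar u$ solves $P(\bar u)=y$. Lieder [10] proved that, for a nonexpansive map $\Psi$ of a Hilbert space with fixed point $\bar u$, the iterates

$$v_{j+1}=\frac{v_0+(j+1)\Psi(v_j)}{j+2}$$

satisfy $\|v_j-\Psi(v_j)\|\le2\|v_0-\bar u\|/(j+1)$. Take $j=\lfloor40/a\rfloor$. By (2.8),

$$\|P(v_j)-y\|\le\frac{4}{a(j+1)}\|P(v_0)-y\|\le\frac1{10}\|P(v_0)-y\|. \tag{2.9}$$

If $f(v_0)$ is known, computing $v_j$ and $f(v_j)$ takes at most $40/a$ new values.

**The outer iteration.** Put $\tau=a/11$, $u_0=0$ and $\zeta_0=P(0)$. Write $w_k=f(u_k)$ and $p_k=P(u_k)$. Let $u_{k+1}$ be the output of the inner iteration with $v_0=u_k$ and $y=\zeta_k-\tau w_k$, and set

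$$\zeta_{k+1}=\zeta_k-\tau w_{k+1}.$$

Define $e_k=\|p_k-\zeta_k\|$, $b_k=\tau\|w_k\|$ and $d_k=\|\zeta_k-u^*\|$.

We have $\|p_k-y\|\le e_k+b_k$. Hence (2.9) and (2.8) give

$$\|p_{k+1}-y\|\le\frac{e_k+b_k}{10},\qquad \|y-\zeta_{k+1}\|\le\frac\tau a\|p_{k+1}-p_k\|\le\frac{e_k+b_k}{10}.$$

Consequently

$$e_{k+1}^2\le\tfrac2{25}(e_k^2+b_k^2). \tag{2.10}$$

Because $f(u^*)=0$ and $P(u^*)=u^*$, (2.8) also gives

$$\langle w_{k+1},p_{k+1}-u^*\rangle\ge\tfrac14\|p_{k+1}-u^*\|^2\ge\tfrac18d_{k+1}^2-\tfrac14e_{k+1}^2.$$

Therefore

$$\begin{aligned}
d_k^2&=d_{k+1}^2+2\tau\langle w_{k+1},\zeta_{k+1}-u^*\rangle+b_{k+1}^2\\
&\ge(1+\tfrac\tau4)d_{k+1}^2-\tfrac\tau2e_{k+1}^2-2b_{k+1}e_{k+1}+b_{k+1}^2\\
&\ge(1+\tfrac\tau4)d_{k+1}^2+\tfrac12(b_{k+1}^2+e_{k+1}^2)-3e_{k+1}^2.
\end{aligned}$$

By (2.10), the numbers $\Lambda_k=d_k^2+\frac14(b_k^2+e_k^2)$ satisfy $(1+\tau/4)\Lambda_{k+1}\le\Lambda_k$. Initially $e_0=0$, and $d_0\le4\|w_0\|$ by (2.8), so $\Lambda_0\le17\|w_0\|^2$. Since $\ln(1+a/44)\ge a/45$, we obtain

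$$d_k\le\sqrt{17}\,\exp(-ak/90)\,\|w_0\|.$$

With $n$ values we can reach $k=\lfloor(n-1)a/40\rfloor\ge na/40-2$. The point $\hat x=x_0+A^{-1}\zeta_k$ then has error at most $\beta d_k\le5\exp(-a^2n/3600)\eta$. Finally, $\ln(1/s)\le2(1-s)\le2(1-s^2)$ for $s\in[1/4,1]$. Taking $s=\gamma/2$ gives $a^2\ge\frac12\ln(2/\gamma)$, which proves the estimate. $\square$

## 3. A lower bound for all methods

In this section $X=Y=H$ is a real Hilbert space and $G=0$. After translation and scaling we may take $x_0=0$ and $\beta=\eta=1$.

**Definition 3.1.** A *method with $n$ evaluations* produces points $x_0=0,x_1,\dots,x_n$. Each $x_k$ may depend in any way on the values of $F$ and of all its derivatives at $x_0,\dots,x_{k-1}$. A *randomized* method may also use a random seed, and is assumed to be measurable.

No span condition is imposed, and all linear algebra is free. Auxiliary points, such as the nodes in (1.2), count as evaluations.

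Fix orthonormal vectors $v_0,\dots,v_n$ and an angle $\phi\in(0,\pi/2)$. Let $W_i(\alpha)$ be the rotation of the plane spanned by $v_{i-1}$ and $v_i$ that sends $\cos\alpha\,v_{i-1}+\sin\alpha\,v_i$ to $v_{i-1}$. It acts as the identity on the orthogonal complement. Put

$$Q(\alpha_1,\dots,\alpha_n)=W_1(\alpha_1)\cdots W_n(\alpha_n).$$

Call a vector of angles *ordered* if it has the form $(\phi,\dots,\phi,\alpha,0,\dots,0)$ with $0\le\alpha\le\phi$. Either of the two constant strings may be empty.

**Lemma 3.2.** *If $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ are ordered, then $\|Q(\boldsymbol\alpha)-Q(\boldsymbol\alpha')\|\le2\sin\phi$.*

*Proof.* Ordered vectors are comparable, so assume $\boldsymbol\alpha'\le\boldsymbol\alpha$ componentwise. Cancelling the common initial factors gives

$$Q(\boldsymbol\alpha')^{-1}Q(\boldsymbol\alpha)=Q(\boldsymbol\alpha-\boldsymbol\alpha').$$

It is therefore enough to show that $\|W_1\cdots W_n-I\|\le2\sin\phi$ for arbitrary angles in $[0,\phi]$.

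We reorder the factors as in [2]. Note that $W_i$ and $W_j$ commute when $|i-j|\ge2$. Among $W_1,\dots,W_k$, let $C_k$ be the product of those whose index has the parity of $k$, and let $B_k$ be the product of the others. We claim that $W_1\cdots W_n$ is orthogonally similar to

$$B_kC_kW_{k+1}\cdots W_n.$$

This is clear for $k=1$. A similarity moves $B_k$ to the right end, and $B_k$ commutes with $W_{k+1},\dots,W_n$. The result is $C_k(B_kW_{k+1})W_{k+2}\cdots W_n$, which is the required product for $k+1$.

Each of $B_n$ and $C_n$ rotates mutually orthogonal planes by angles at most $\phi$. Each therefore moves every unit vector through an angle at most $\phi$. By the triangle inequality on the sphere, $B_nC_n$ moves it through an angle at most $2\phi<\pi$, hence by a distance at most $2\sin\phi$. $\square$

We now let the angles depend on $x$. Given $\gamma\in(0,2]$, take $\sigma>0$ so small that

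$$\sin\phi=(1-2\sigma)\frac\gamma2-2\sigma \tag{3.1}$$

defines an angle $\phi\in(0,\pi/2)$. Put

$$\ell=(1-2\sigma)\sin^n\phi.$$

Choose $0<r_0<\dots<r_n=\ell/4$ with $\ln(r_i/r_{i-1})>\phi/\sigma$. There are then smooth nondecreasing functions $\chi_i$ such that

$$\chi_i=0\ \text{ on }[0,r_{i-1}],\qquad \chi_i=\phi\ \text{ on }[r_i,\infty),\qquad s\chi_i'(s)\le\sigma.$$

Let $\nu=\sigma r_0/3$. Choose a smooth function $\psi:\mathbb R\to\mathbb R$ that vanishes on $[-\nu,\nu]$ and satisfies $|\psi'|\le1$ and $|\psi(s)-s|\le2\nu$. None of these choices depends on the vectors $v_j$. Define

$$\xi_j(x)=\frac{\langle x,v_j\rangle}{\sqrt{1+\|x\|^2}},\qquad T_i(x)=\Bigl(\sum_{j=i-1}^n\psi(\xi_j(x))^2\Bigr)^{1/2},\qquad \alpha_i(x)=\chi_i(T_i(x)),$$

and

$$F(x)=\frac{Q(\boldsymbol\alpha(x))\,x}{1-2\sigma}-v_0. \tag{3.2}$$

For $0\le k\le n$, define $F_k$ in the same way, but omit the terms with $j>k$ and the factors with $i>k$. Then $F_k$ involves only the vectors $v_0,\dots,v_k$.

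**Lemma 3.3.** *The map (3.2) is a $C^\infty$ diffeomorphism of $H$ with $\|F(0)\|=1$, and it has the following properties.*

*(a) For all $x,y\in H$,*

$$\|F'(x)^{-1}\|\le1,\qquad \|F'(x)\|\le\frac{1+2\sigma}{1-2\sigma},\qquad \|F'(x)-F'(y)\|\le\gamma.$$

*(b) Its zero satisfies $\|x^*\|\le1$ and $\langle x^*,v_n\rangle=\ell$.*

*(c) If $|\xi_j(x)|<\nu$ for all $j\ge k$, then $F=F_k$ in a neighborhood of $x$.*

*Proof.* The functions $T_i^2$ are smooth and $\chi_i$ vanishes near $0$, so $F$ is smooth. Also $F(0)=-v_0$.

(a) We have $T_1\ge\dots\ge T_n$. If $\alpha_{i+1}(x)>0$, then $T_i(x)\ge T_{i+1}(x)>r_i$, so $\alpha_i(x)=\phi$. Thus $\boldsymbol\alpha(x)$ is ordered.

Write

$$(1-2\sigma)F'(x)=Q(\boldsymbol\alpha(x))+E(x).$$

The derivative of $\alpha_i$ can be nonzero only if $r_{i-1}<T_i(x)<r_i$. Since the $T_i$ decrease and the $r_i$ increase, this holds for at most one $i$. If it holds for none, then $E(x)=0$. If it holds for $i$, then $\alpha_j(x)=0$ for $j>i$, and

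$$E(x)h=\bigl(\alpha_i'(x)h\bigr)\,W_1(\phi)\cdots W_{i-1}(\phi)\,W_i'(\alpha_i(x))\,x.$$

The derivative of $x\mapsto x/\sqrt{1+\|x\|^2}$ has norm at most $1/\sqrt{1+\|x\|^2}$. Hence

$$|\alpha_i'(x)h|\le\frac{\sigma\|h\|}{T_i(x)\sqrt{1+\|x\|^2}}.$$

Moreover, $\|W_i'(\alpha)x\|$ is the length of the projection of $x$ on the plane of rotation. Therefore

$$\frac{\|W_i'(\alpha)x\|}{\sqrt{1+\|x\|^2}}=\bigl(\xi_{i-1}(x)^2+\xi_i(x)^2\bigr)^{1/2}\le T_i(x)+3\nu\le2T_i(x),$$

where we used $3\nu\le r_0<T_i(x)$. It follows that $\|E(x)\|\le2\sigma$ for all $x$.

Since $Q$ is orthogonal, $F'(x)$ is invertible and the first two bounds hold. By Lemma 3.2 and (3.1),

$$\|F'(x)-F'(y)\|\le\frac{2\sin\phi+4\sigma}{1-2\sigma}=\gamma.$$

The Hadamard–Lévy theorem states that a $C^1$ map between Banach spaces with $\|F'(x)^{-1}\|\le1$ everywhere is a diffeomorphism with $1$-Lipschitz inverse. It applies to $F$.

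(b) Let $z=(1-2\sigma)W_n(\phi)^{-1}\cdots W_1(\phi)^{-1}v_0$. Then $\|z\|\le1$ and $\langle z,v_n\rangle=(1-2\sigma)\sin^n\phi=\ell$. For every $i$,

$$T_i(z)\ge\psi(\xi_n(z))\ge\frac{\ell}{\sqrt2}-2\nu\ge\frac\ell4\ge r_i.$$

So all the angles at $z$ equal $\phi$, and $F(z)=0$.

(c) The hypothesis persists in a neighborhood of $x$. There, $\psi(\xi_j)=0$ for $j\ge k$. Hence $T_i=0$ and $W_i(\alpha_i)=I$ for $i>k$, and nothing omitted from $F_k$ contributes to $F$. $\square$

We can now prove the lower bound.

**Theorem 3.4.** *Let $0<\gamma\le2$, $n\ge1$ and $0<\delta<1$, and suppose $\dim H\ge2n+2$. For every deterministic method with $n$ evaluations there is a $C^\infty$ diffeomorphism $F$ of $H$ such that*

$$\|F(0)\|=1,\qquad\|F'(x)^{-1}\|\le1,\qquad\|F'(x)-F'(y)\|\le\gamma\qquad(x,y\in H), \tag{3.3}$$

*such that $\|F'(x)\|\le1+\delta$ for all $x$, and such that*

$$\|x_n-x^*\|\ge(1-\delta)(\gamma/2)^n. \tag{3.4}$$

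*There is also a finite $d=d(\gamma,n,\delta)$ with the following property. If $\dim H\ge d$, then for every randomized method there is such an $F$ for which (3.4) holds with probability at least $1-\delta$.*

*Proof.* As $\sigma\to0$, we have $\ell\to(\gamma/2)^n$. Fix $\sigma$ so small that

$$(1-\sigma)\ell\ge(1-\delta)(\gamma/2)^n,\qquad \frac{1+2\sigma}{1-2\sigma}\le1+\delta.$$

By Lemma 3.3, it remains only to choose $v_0,\dots,v_n$ so that (3.4) holds.

Let $\tilde x_0,\dots,\tilde x_n$ be the points that the method produces when its query at $\tilde x_k$ is answered using $F_k$. Then $\tilde x_k$ depends only on $v_0,\dots,v_{k-1}$ and on the seed, if there is one. Suppose that

$$|\xi_j(\tilde x_k)|<\nu\qquad\text{for all }0\le k\le j\le n. \tag{3.5}$$

By Lemma 3.3(c) and induction, the method applied to $F$ receives the same answers. Hence $x_k=\tilde x_k$ for all $k$.

If $\|x_n\|\ge2$, then $\|x_n-x^*\|\ge1$. Otherwise (3.5) gives $|\langle x_n,v_n\rangle|\le\sqrt5\,\nu\le\sigma\ell$, and Lemma 3.3(b) gives $\|x_n-x^*\|\ge(1-\sigma)\ell$. Thus (3.5) implies (3.4).

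**Deterministic methods.** Choose the unit vectors $v_j$ successively, with $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to $\tilde x_0,\dots,\tilde x_j$. These vectors are already determined, and there are at most $2n+1$ of them, so the choice is possible. Every quantity on the left of (3.5) is then zero.

**Randomized methods.** Let $(v_0,\dots,v_n)$ be a uniformly distributed orthonormal system in a fixed $d$-dimensional subspace of $H$, independent of the seed. Fix $k\le j$, and condition on the seed and on $v_0,\dots,v_{j-1}$. Then $\tilde x_k$ is fixed, while $v_j$ is uniform on the unit sphere of a space of dimension $d-j$. Hence

$$\mathbb E\,\xi_j(\tilde x_k)^2\le\frac1{d-n}.$$

By Chebyshev's inequality, (3.5) fails with probability at most $(n+1)^2/(\nu^2(d-n))$. This is at most $\delta$ for large $d$. By Fubini's theorem, for some fixed orthonormal system the failure probability over the seed is at most $\delta$. $\square$

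## 4. Applications

We first determine the complexity of the problem in $H=\ell_2$. Put

$$\mathcal E_n(\gamma)=\inf\,\sup\,\|x_n-x^*\|.$$

The infimum is over methods with $n$ evaluations, and the supremum is over $C^\infty$ maps satisfying (3.3). For randomized methods the error is replaced by its expectation.

**Corollary 4.1.** *For deterministic and for randomized methods, and for all $n\ge1$,*

$$\Bigl(\frac\gamma2\Bigr)^n\le\mathcal E_n(\gamma)\le5\Bigl(\frac\gamma2\Bigr)^{n/7200}\quad\text{if }0<\gamma<2,\qquad\qquad \mathcal E_n(\gamma)=1\quad\text{if }\gamma\ge2.$$

*In particular, let $\gamma<2$ and $0<\delta\le1/2$. Up to absolute constant factors, the least number of evaluations that guarantees error at most $\delta$ is*

$$\left\lceil\frac{\ln(1/\delta)}{\ln(2/\gamma)}\right\rceil.$$

*Proof.* The lower bounds follow from Theorem 3.4, since the class (3.3) grows with $\gamma$. The upper bound for $\gamma<2$ is Theorem 2.4. For every $\gamma$, the Hadamard–Lévy theorem gives $\|x^*\|\le1$, so returning $x_0=0$ has error at most $1$. $\square$

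For $\gamma\ge2$, therefore, no fixed number of evaluations improves on the initial point in the worst case. For $\lambda\ge1$, equation (1.1) may have no solution, as $F(x)=x$ and $G(x)=b-x$ with $b\ne0$ show. Together with Theorem 2.3 for $r=\infty$, this proves that (1.6) is the exact condition stated in the introduction.

The next example lies in the range gained by Theorem 2.3.

**Example 4.2.** Let $X=Y=L^p([0,1];\mathbb C)$, $1\le p<\infty$, regarded as a real space. Fix $\phi\in(\pi/4,\pi/2)$ and $\varepsilon_2\in[0,1)$. Choose $\sigma>0$ with $\sin\phi<1-2\sigma$ and $\varepsilon_2<1-\sigma$. Let $\chi$ be smooth and nondecreasing, zero near $0$ and equal to $2\phi$ on $[1/2,\infty)$, with $s\chi'(s)\le\sigma$. For $b\in X$ define

$$F(y)(s)=e^{i\chi(|y(s)|)}y(s)-b(s),\qquad G(y)(s)=\varepsilon_2\int_0^s|y(t)|\,dt.$$

The real derivative of $z\mapsto e^{i\chi(|z|)}z$ differs from the rotation $e^{i\chi(|z|)}$ by at most $\sigma$. By dominated convergence $F$ is Gateaux differentiable, and (1.3)–(1.5) hold on $X$ with

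$$\beta=\frac1{1-\sigma},\qquad\varepsilon=2\sin\phi+2\sigma.$$

Hence (1.6) holds. Equation (1.1) has exactly one solution, and (NCM) converges to it linearly from every starting point.

On the other hand, $F'(0)=I$ and $F'(1)=e^{2i\phi}I$. On any ball containing the constant functions $0$ and $1$, all admissible constants satisfy $\beta\varepsilon\ge2\sin\phi>\sqrt2$.

Method (1.2) can in fact fail here, even with damping. Take $G=0$, $b=e^{2i\phi}$, the starting point $y_0=0$ and the nodes $z_n=0$. The solution is the constant $1$. The iterates $y_{n+1}=y_n-\theta_nF(y_n)$, with any damping factors $\theta_n>0$, are constant functions. Whenever $|y_n-1|<1/2$,

$$|y_{n+1}-1|=|1-\theta_ne^{2i\phi}|\,|y_n-1|\ge|y_n-1|.$$

So the iterates cannot converge to the solution unless they land on it exactly.

**Remark 4.3.** Theorem 3.4 is a worst-case statement in which the operator depends on $n$. It does not exclude eventual fast convergence for a fixed smooth operator. It shows that $2$ is sharp in infinite-dimensional Hilbert spaces, and hence for any theorem covering all Banach spaces. We have not determined the threshold in other individual spaces, such as $L^p$ with $p\ne2$. For general Banach spaces, our results place the optimal power of $1/(2-\gamma)$ in the cost between $1$ and $5$. Finally, when $r$ is finite, the radius condition (2.4) can be much stronger than the one in [3].

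## References

[1] A. Alacaoglu, D. Kim, and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity*, Proc. 41st International Conference on Machine Learning, 2024.

[2] G. S. Ammar, W. B. Gragg, and L. Reichel, *On the eigenproblem for orthogonal matrices*, Proc. 25th IEEE Conference on Decision and Control, 1986, 1963–1966.

[3] I. K. Argyros and H. Ren, *On the convergence of a Newton-like method under weak conditions*, Commun. Korean Math. Soc. **26** (2011).

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[5] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire **28** (2011), 91–105.

[6] Yu. L. Gaponenko, *The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator*, U.S.S.R. Comput. Math. Math. Phys. **26** (1986).

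[7] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[8] F. John, *Rotation and strain*, Comm. Pure Appl. Math. **14** (1961), 391–413.

[9] F. John, *On quasi-isometric mappings, I*, Comm. Pure Appl. Math. **21** (1968), 77–110.

[10] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[11] J. Liesen, *Computable convergence bounds for GMRES*, SIAM J. Matrix Anal. Appl. **21** (2000), 882–903.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] B. Polyak and A. Tremba, *Solving underdetermined nonlinear equations by Newton-like method*, arXiv:1703.07810, 2017.

[14] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

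[15] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[16] H. Su, L. Zhang, and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946, 2026.

[17] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[18] E. H. Zarantonello, *Solving functional equations by contractive averaging*, Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.
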